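# Optimal Smoothing of the Projection Formula for Parabolic Control Problems with Regular Switching Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smoothings of the projection in the optimality system of a box-constrained, linear-quadratic control problem for the heat equation with Neumann conditions. For a smoothing of width $\varepsilon$ and a large reaction coefficient, Neitzel, Prüfert and Slawig proved unique solvability and convergence of the adjoint states in $H^{2,1}$, without a rate. We construct a monotone smoothing of the same polynomial degree for which both statements hold for every reaction coefficient.

We determine its exact error order for smooth domains in $\mathbb R^N$, data in $L^q$ with $q>N+2$, smooth bounds with vanishing normal derivative, and a regular nonempty switching set. The order is given by an integral over the switching set and lies between $5/2$ and $7/2$. In this setting the original smoothing has order exactly two, and no scalar smoothing with bounded slope and second derivative $O(1/\varepsilon)$ has a better order than ours. For nonzero constant bounds, $N\le3$ and an open dense set of data, the error either vanishes for small $\varepsilon$ or has exact order $5/2+N/4$.

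## 1 Introduction

In optimal control problems with pointwise bounds, the control is a projection of the scaled adjoint state, so the optimality system is not differentiable. It can be solved by semismooth Newton methods, cf. [7]. Alternatively, the projection can be smoothed, cf. [2]. A smoothing of width $\varepsilon$ has second derivatives of size $1/\varepsilon$. We ask how much accuracy can be obtained at this price.

For parabolic problems, Neitzel, Prüfert and Slawig [12] write the optimality system as one equation for the adjoint state $p$. They smooth the projection with a polynomial sign function of degree seven. Their main result [12, Theorems 5.11 and 5.12] assumes that the reaction coefficient $c_0$ is large and $\varepsilon$ is small. It states that the regularized equation has a unique solution $p^\varepsilon$ and that $p^\varepsilon\to p$ in $H^{2,1}$.

Related smoothings arise when the control is eliminated from barrier or penalty methods, see [5], [15] and, under a non-degeneracy condition, [13]. A barrier parameter $\mu$ corresponds to the width $\varepsilon=\sqrt\mu$, so the usual bound $O(\sqrt\mu)$ is of first order. A square-root smoothing for semilinear elliptic problems is analyzed in [3]. We know of no estimate of order higher than two in the width for a smoothed projection, and of no lower bound covering all smoothings.

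In this paper we improve the result of [12] as follows.

- For all data and every $c_0\in\mathbb R$, regularized solutions exist and their error is $O(\varepsilon)$. With our smoothing they are unique and the controls are admissible. With the smoothing of [12] they are unique for small $\varepsilon$ under strict complementarity, but not in general.
- Let the domain and data be sufficiently regular, let the bounds satisfy the Neumann condition, and let the switching set $\mathcal S$ be nonempty and regular (Assumption 5.2). Then the smoothing of [12] has order exactly two, while ours satisfies
$$
\|p^\varepsilon-p\|_{H^{2,1}}\asymp\mathcal E(\varepsilon):=\varepsilon^{7/2}\Big(\int_{\mathcal S}\frac{d\sigma}{(\varepsilon+|\nu_x|^2)^2}\Big)^{1/2}.\tag{1.1}
$$
Here $\nu_x$ is the spatial part of the unit normal of $\mathcal S$. The lower bound holds for every scalar smoothing with bounded slope and second derivative $O(1/\varepsilon)$, even one adapted to the data. This is our main result, Theorem 5.4.
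- For smooth domains and constant bounds, we obtain explicit orders on an open dense set of data in $L^q$, $q>N+2$. If both bounds are nonzero and $\mathcal S\ne\emptyset$, the optimal order is $11/4$ for $N=1$ and $3$ for $N=2$. If one bound is zero, we obtain the order $13/6$, which is optimal when the final state has a zero.

Several tools are borrowed. Moment conditions are standard in the regularization of singular sources, see [6], [9]. The linearization in Section 3 is the norm-gap argument of semismooth Newton theory [7]. The multiplier in Lemma 4.3 is modeled on Alinhac's ghost weight [1]. The new part is the two-sided analysis near points where $\mathcal S$ is tangent to a time slice. These points determine the order.

Section 2 introduces the problem and Section 3 the regularization. Section 4 contains the estimates near the switching set, from which the rates are derived in Section 5. Examples follow in Section 6.

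## 2 Problem formulation

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded domain with $C^{2,1}$ boundary $\Gamma$ and outer normal $n$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. The operators $\nabla$, $\nabla^2$ and $\operatorname{div}$ act on $x$ only.

Let $c_0\in\mathbb R$, $\kappa>0$, $f\in L^2(Q)$, and $u_a,u_b\in L^\infty(Q)$ with $u_b-u_a\ge\delta>0$. As in [12, Section 2.2], we minimize $\frac12\|y\|^2+\frac\kappa2\|u\|^2$ subject to $u_a\le u\le u_b$ and
$$
y_t-\Delta y+c_0y=u+f\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\Sigma,\qquad y(0)=0 .
$$
Positive constants $c,C$ may depend on all these data, but not on $\varepsilon$. The notation $X\asymp Y$ means $cY\le X\le CY$.

### 2.1 Function spaces

**Definition 2.1.** With $H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$, we set
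$$
V=\{v\in H^{2,1}(Q):\partial_nv=0\text{ on }\Sigma,\ v(T)=0\},\qquad Bv=-v_t-\Delta v+c_0v .
$$

By parabolic regularity, $B:V\to L^2(Q)$ is an isomorphism, cf. [12, Theorem 2.4]. We use the norm $\|v\|_V=\|Bv\|$, which is equivalent to the $H^{2,1}$ norm, and denote the dual norm by $\|\cdot\|_*$.

The space $V$ embeds into $C([0,T];H^1(\Omega))$ and into $H^1(Q)$. Hence it embeds into $L^r(Q)$ for some $r>2$, and compactly into $L^2(Q)$. Let $C_V$ be the norm of the last embedding. Since $(Bv,v)\ge c_0\|v\|^2$, we have $C_V\le1/c_0$ if $c_0>0$.

### 2.2 Optimality system

Let $\mathbb P\{z\}=\min(u_b,\max(u_a,z))$. The unique optimal pair $(y,u)$ is characterized by an adjoint state $p\in V$ with $Bp=y$ and $u=\mathbb P\{-p/\kappa\}$, see [14, Chapter 3]. The state equation is equivalent to $(y,Bv)=(u+f,v)$ for all $v\in V$. Thus the optimality system is equivalent to
$$
A_0p=\mathbb P\{-p/\kappa\}+f\ \text{ in }V^*,\qquad \langle A_0v,w\rangle:=(Bv,Bw).\tag{2.1}
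$$
This is the biharmonic formulation of [12]. The form printed in [12, (3.1)] differs in the sign of the term $(\Delta v,w_t)$; we use the sign that the optimality system gives. Note that $A_0$ is the Riesz isometry of $V$.

**Definition 2.2.** With $z=-p/\kappa$, the *switching functions* and the *switching set* are
$$
\zeta_a=z-u_a,\qquad\zeta_b=u_b-z,\qquad\mathcal S=\{\zeta_a=0\}\cup\{\zeta_b=0\}.
$$
*Strict complementarity* means that $\mathcal S$ has Lebesgue measure zero.

## 3 Regularization for arbitrary data

### 3.1 Regularized projection formulas

**Definition 3.1.** A *profile* is a function $\phi\in C^2(\mathbb R)$ that equals $s_+=\max(s,0)$ for $|s|\ge1$. We put $\rho(s)=\phi(s)-s_+$ and $m_k=\int s^k\rho(s)\,ds$. For $0<\varepsilon<\delta/2$ we define
$$
\mathbb P^\varepsilon\{w\}=\mathbb P\{w\}+\varepsilon\rho\Big(\frac{w-u_a}\varepsilon\Big)-\varepsilon\rho\Big(\frac{u_b-w}\varepsilon\Big).
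$$

Thus $\mathbb P^\varepsilon\{w\}$ equals $u_a+\varepsilon\phi((w-u_a)/\varepsilon)$ for $w\le u_b-\varepsilon$, and $u_b-\varepsilon\phi((u_b-w)/\varepsilon)$ for $w\ge u_a+\varepsilon$. For small $\varepsilon$, the smoothing of [12] belongs to the profile
$$
\phi_0(s)=\tfrac s2(1+P(s)),\qquad P(s)=\tfrac{35}8s-\tfrac{35}4s^3+\tfrac{63}8s^5-\tfrac52s^7\qquad(|s|\le1).
$$
It is not monotone, and $m_0=\int_0^1s(P(s)-1)\,ds=1/18$. We propose the following profile instead.

**Lemma 3.2.** *Let*
$$
\phi_*(s)=50s^3-200s^4+315s^5-224s^6+60s^7\quad\text{for }0\le s\le1,
$$
*and $\phi_*(s)=s_+$ otherwise. Then $\phi_*$ is a nondecreasing profile with $m_0=m_1=0$. The associated $\mathbb P^\varepsilon$ takes values in $[u_a,u_b]$.*

*Proof.* The polynomial has a triple zero at $0$. At $1$, its value and first two derivatives are $1,1,0$. Integration gives $\int_0^1\phi_*=1/2$ and $\int_0^1s\phi_*=1/3$. On $[0,1]$ we have, with exact decimals,
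$$
\phi_*'(s)=s^2\big[420\,(s^2-1.6s+0.595)^2+1.3095-0.32s\big]\ge0 .
$$
Hence $\mathbb P^\varepsilon$ increases from $u_a$ to $u_b$. □

The lower bounds will apply to a much larger class.

**Definition 3.3.** An *$(M,\varepsilon)$-smoothing* is a Carathéodory function $\Pi:Q\times\mathbb R\to\mathbb R$ with $\Pi(\cdot,0)\in L^2(Q)$ that is $M$-Lipschitz in its last argument and satisfies
$$
\Pi(\cdot,u_a+s)=u_a+\Pi_a(s),\qquad\Pi(\cdot,u_b-s)=u_b-\Pi_b(s)\qquad(|s|\le\varepsilon).
$$
Here $\Pi_a,\Pi_b\in W^{2,\infty}(-\varepsilon,\varepsilon)$ are scalar functions with $|\Pi_a''|,|\Pi_b''|\le M/\varepsilon$.

Every profile yields such smoothings, with $M$ independent of $\varepsilon$. For constant bounds, the class contains every $\Pi:\mathbb R\to\mathbb R$ with $|\Pi'|\le M$ and $|\Pi''|\le M/\varepsilon$.

### 3.2 The regularized problem

The regularized equation and its residual at $p$ are
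$$
A^\varepsilon p^\varepsilon:=A_0p^\varepsilon-\mathbb P^\varepsilon\{-p^\varepsilon/\kappa\}=f,\tag{3.1}
$$
$$
r_\varepsilon:=f-A^\varepsilon p=\varepsilon\rho(\zeta_a/\varepsilon)-\varepsilon\rho(\zeta_b/\varepsilon).\tag{3.2}
$$
Let $\beta_0$ be the indicator function of $\{u_a<z<u_b\}$, and let $L=A_0+\beta_0/\kappa$. By the Lax–Milgram theorem, $L:V\to V^*$ is invertible with $\|L^{-1}\|\le1$.

**Theorem 3.4.** *Let $\phi$ be a profile and $0<\varepsilon<\delta/2$.*

(i) *Equation (3.1) has a solution. Every solution satisfies $\|p^\varepsilon-p\|_V\le C_V|Q|^{1/2}\|\rho\|_\infty\,\varepsilon$.*

(ii) *The solution is unique if $\kappa+C_V^2\min\phi'>0$. For nondecreasing $\phi$ this always holds, and then $\|p^\varepsilon-p\|_V\le\|r_\varepsilon\|_*$.*

(iii) *Under strict complementarity, the solution is unique for small $\varepsilon$, and*
$$
\|p^\varepsilon-p-L^{-1}r_\varepsilon\|_V\le o(1)\,\|r_\varepsilon\|_*\qquad(\varepsilon\to0).
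$$

*Proof.* (i) The map $v\mapsto A_0^{-1}(\mathbb P^\varepsilon\{-v/\kappa\}+f)$ is continuous on $L^2(Q)$, and its range is bounded in $V$. Schauder's theorem gives a fixed point. The operator $Av=A_0v-\mathbb P\{-v/\kappa\}$ is strongly monotone with constant one. For any solution, $Ap^\varepsilon-Ap=(\mathbb P^\varepsilon-\mathbb P)\{-p^\varepsilon/\kappa\}$ is bounded pointwise by $\varepsilon\|\rho\|_\infty$. Testing with $p^\varepsilon-p$ gives the estimate.

(ii) For $p_1,p_2\in V$, let $\beta$ be the pointwise mean of the derivative of $\mathbb P^\varepsilon$ between $z_1=-p_1/\kappa$ and $z_2=-p_2/\kappa$. Then $\min\phi'\le\beta\le\max\phi'$ and
$$
A^\varepsilon p_1-A^\varepsilon p_2=(A_0+\beta/\kappa)(p_1-p_2).
$$
Since $\min\phi'\le0$, the operator $A^\varepsilon$ is strongly monotone with constant $1+C_V^2\min\phi'/\kappa$. Together with (3.2), this gives both claims.

(iii) Let $p_1,p_2$ lie in the ball around $p$ given in (i). Then $\beta=\beta_0$ outside
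$$
U=\{\min(|\zeta_a|,|\zeta_b|)\le\varepsilon+\sqrt\varepsilon\}\cup\{\max_i|z_i-z|>\sqrt\varepsilon\}.
$$
By strict complementarity and Chebyshev's inequality, $|U|\to0$ uniformly in $p_1,p_2$. Hölder's inequality and $V\subset L^r(Q)$ give
$$
\|A^\varepsilon p_1-A^\varepsilon p_2-L(p_1-p_2)\|_*\le C|U|^{1-2/r}\|p_1-p_2\|_V .
$$
Applied to two solutions, this proves uniqueness. Applied to $p^\varepsilon$ and $p$, it first gives $\|p^\varepsilon-p\|_V\le2\|r_\varepsilon\|_*$ and then the stated estimate. □

Since $C_V\le1/c_0$ for $c_0>0$, parts (i) and (ii) contain the main result of [12]. The proof also works for $f\in V^*$.

## 4 Estimates near the switching set

From now on, $\Gamma$ is of class $C^\infty$, $N+2<q<\infty$, and $\varepsilon$ is sufficiently small. Let $W^{2l,l}_q(Q)$ consist of the functions whose derivatives $\partial_x^\alpha\partial_t^i$ with $|\alpha|+2i\le2l$ lie in $L^q(Q)$. We set
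$$
Z=\{\zeta\in W^{4,2}_q(Q):\partial_n\zeta=0\text{ on }\Sigma\}.
$$
By the embedding theorem [10, Chapter II, Lemma 3.3], functions in $W^{2,1}_q(Q)$ are $\frac12$-Hölder continuous in $t$, and they and their spatial gradients are continuous on $\bar Q$. For $\zeta\in Z$ this applies to $\zeta$, $\nabla\zeta$, $\nabla^2\zeta$ and $\zeta_t$. In particular, $\zeta$ and $\nabla\zeta$ belong to $C^1(\bar Q)$.

### 4.1 Regular switching functions

**Definition 4.1.** A function $\zeta\in Z$ is *regular* if
$$
|\nabla\zeta|^2+t(T-t)\zeta_t^2>0\quad\text{on }S:=\{\zeta=0\}\subset\bar Q .
$$

Because of the Neumann condition, $S$ is then a compact $C^1$ hypersurface transversal to the faces and edges of $\bar Q$. In Sections 4.1–4.3 we fix a regular $\zeta$ with $S\ne\emptyset$ and put
$$
Q_\varepsilon=\{|\zeta|\le\varepsilon\},\qquad D=\varepsilon+|\nabla\zeta|^2,\qquad I_\varepsilon=\int_S\frac{d\sigma}{(\varepsilon+|\nu_x|^2)^2}.
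$$
Note that $c\le I_\varepsilon\le C\varepsilon^{-2}$ and $|\nabla D|+|D_t|\le C\sqrt D$. If $S$ is empty, so is $Q_\varepsilon$, and there is nothing to estimate.

**Lemma 4.2.** *For some $s_0>0$ there is a $C^1$ diffeomorphism $\Psi:S\times[-s_0,s_0]\to Q_{s_0}$ with $\Psi(\xi,0)=\xi$ and $\zeta(\Psi(\xi,s))=s$. Its Jacobian $J$ is continuous and positive, and $J(\cdot,0)=1/|\nabla_{x,t}\zeta|$. Moreover,*
$$
D(\Psi(\xi,s))\asymp\varepsilon+|\nu_x(\xi)|^2\ \text{ for }|s|\le\varepsilon,\qquad\iint_{Q_\varepsilon}D^{-2}\asymp\varepsilon I_\varepsilon.\tag{4.1}
$$

*Proof.* The field $(\nabla\zeta,\,t(T-t)\zeta_t)$ is tangent to all faces of $\bar Q$. Approximate $\nabla\zeta$ and $\zeta_t$ uniformly by smooth functions, and remove the normal component of the first near $\Gamma$. This gives a smooth tangent field $X$ with $X\cdot\nabla_{x,t}\zeta\ge c$ on some $Q_{s_0}$.

The flow of $X$ preserves $\bar Q$. Each orbit meeting $Q_{s_0}$ crosses every level $s\in[-s_0,s_0]$ exactly once. Let $\Psi(\xi,s)$ be this point on the orbit through $\xi$. The implicit function theorem gives the properties of $\Psi$ and $J$. Finally, (4.1) follows from $|\nabla\zeta(\Psi(\xi,s))-\nabla\zeta(\xi)|\le C|s|$ and from $|\nabla\zeta|\asymp|\nu_x|$ on $S$. □

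### 4.2 The upper bound

We begin with a weighted inequality whose constant does not depend on $\varepsilon$.

**Lemma 4.3.** *For all $v\in V$ we have $\iint_{Q_\varepsilon}D^{-1}|\nabla v|^2\le C\|v\|_V^2$.*

*Proof.* Let $W=D/(D^2+\zeta^2)$. On $Q_\varepsilon$ we have $W\ge1/(2D)$, so it suffices to bound $\|\sqrt W\nabla v\|$.

Choose a smooth approximation $k$ of $\zeta_t$ with $k\zeta_t+|\nabla\zeta|^2+\zeta^2\ge c_1>0$ on $\bar Q$. Put $\Theta=k\arctan(\zeta/D)$. For every first-order derivative $\partial$,
$$
\partial\arctan(\zeta/D)=W\partial\zeta-\frac{\zeta\,\partial D}{D^2+\zeta^2},\qquad\frac{|\zeta\,\partial D|}{D^2+\zeta^2}\le C\sqrt W .
$$
Also, $W|\nabla\zeta|\le\sqrt W$ and $(|\nabla\zeta|^2+\zeta^2)W\le1+D\le C$. Therefore
$$
|\Theta|\le C,\qquad|\nabla\Theta|\le C(1+\sqrt W),\qquad\Theta_t\ge c_1W-C\sqrt W-C\ge\tfrac{c_1}2W-C .
$$
For smooth $v\in V$, integration by parts in $t$ and then in $x$ yields
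$$
\iint_Q\Theta_t|\nabla v|^2=-\int_\Omega\Theta(0)|\nabla v(0)|^2+2\,(v_t,\ \Theta\Delta v+\nabla\Theta\cdot\nabla v).
$$
Smooth functions are dense in $V$, by expansion in Neumann eigenfunctions, so the identity holds on $V$. Hence
$$
\|\sqrt W\nabla v\|^2\le C\|v\|_V^2+C\|v\|_V\|\sqrt W\nabla v\|.
$$
Young's inequality completes the proof. □

**Lemma 4.4.** *If $m_0=m_1=0$, then $\|\varepsilon\rho(\zeta/\varepsilon)\|_*\le C\varepsilon^{7/2}I_\varepsilon^{1/2}$.*

*Proof.* Put $\rho_0=\rho$ and $\rho_{i+1}(s)=\int_{-1}^s\rho_i$. By the moment conditions, $\rho_1$ and $\rho_2$ are supported in $[-1,1]$. The functions $R_i=\varepsilon^{i+1}\rho_i(\zeta/\varepsilon)$, $i=0,1,2$, are thus supported in $Q_\varepsilon$. They satisfy $|R_i|\le C\varepsilon^{i+1}$ and $\partial R_{i+1}=R_i\,\partial\zeta$.

*Step 1: splitting the test function.* By regularity there is $\gamma>0$ such that $|\nabla\zeta|\ge\gamma$ wherever $|\zeta|\le\gamma$ and $\min(t,|\zeta_t|)\le\gamma$. Choose smooth functions $h$ and $\chi$ with $sh(s)=1$ for $|s|\ge\gamma$, $\chi(0)=0$, and $\chi(t)=1$ for $t\ge\gamma$. For $v\in V$ write
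$$
v=v_0+\zeta_tw,\qquad w=\chi(t)h(\zeta_t)v .
$$
A smooth function of $\zeta_t$ lies in $W^{2,1}_q(Q)$, is bounded together with its spatial gradient, and satisfies the Neumann condition. Since $H^1(Q)\subset L^{2q/(q-2)}(Q)$, multiplication by it is bounded on $V$. Thus $\|v_0\|_V+\|w\|_V\le C\|v\|_V$.

*Step 2: the term $v_0$.* Let $b_0$ be a smooth scalar function of $|\nabla\zeta|^2$ times $\nabla\zeta$, chosen so that $b_0\cdot\nabla\zeta=1$ where $|\nabla\zeta|\ge\gamma$. This includes $Q_\varepsilon\cap\operatorname{supp}v_0$. The field $b_0$ is tangent to $\Gamma$ and has two bounded spatial derivatives. Two integrations by parts give
$$
|(R_0,v_0)|=\big|\big(R_2,\operatorname{div}(b_0\operatorname{div}(b_0v_0))\big)\big|\le C\varepsilon^3|Q_\varepsilon|^{1/2}\|v\|_V\le C\varepsilon^{7/2}\|v\|_V .
$$

*Step 3: the term $\zeta_tw$.* The field $b=\nabla\zeta/D$ is tangent to $\Gamma$ and satisfies
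$$
|b|\le D^{-1/2},\qquad|\nabla b|+|b_t|\le CD^{-1},\qquad R_1=\frac\varepsilon DR_1+b\cdot\nabla R_2.\tag{4.2}
$$
Since $w(0)=w(T)=0$, we have
$$
(R_0,\zeta_tw)=-(R_1,w_t)=-(\varepsilon D^{-1}R_1,w_t)-(b\cdot\nabla R_2,w_t).
$$
Put $F=\zeta_t\,b\cdot\nabla w$. Integration by parts in $x$ and then in $t$ gives
$$
(b\cdot\nabla R_2,w_t)=-(R_2,\ w_t\operatorname{div}b-b_t\cdot\nabla w)+(R_1,F).
$$
This is first obtained for smooth $w$ vanishing at $t=0$ and $t=T$. Both sides are continuous in $w\in H^1(Q)$, so it holds for our $w$.

We insert (4.2) into $(R_1,F)$ and integrate by parts once more. The result is
$$
(R_0,\zeta_tw)=-(\varepsilon D^{-1}R_1,\ w_t+F)+\big(R_2,\ w_t\operatorname{div}b-b_t\cdot\nabla w+\operatorname{div}(Fb)\big).
$$
By (4.2) and $D\le C$,
$$
|(R_0,\zeta_tw)|\le C\varepsilon^3\iint_{Q_\varepsilon}D^{-1}\big(|w_t|+|\nabla^2w|+D^{-1/2}|\nabla w|\big).
$$
The Cauchy–Schwarz inequality, (4.1) and Lemma 4.3 bound this by $C\varepsilon^3(\varepsilon I_\varepsilon)^{1/2}\|w\|_V$. Since $I_\varepsilon\ge c$, the claim follows. □

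### 4.3 The lower bound

Let $\mathcal K_M$ be the set of functions $e(s)=h(s)-s_+$ on $[-1,1]$ with $h\in W^{2,\infty}(-1,1)$ and $|h''|\le M$.

**Lemma 4.5.** *For $M,\Lambda>0$ there is $c>0$ with the following property. If $e\in\mathcal K_M$ and $\mu$ is measurable with $\Lambda^{-1}\le\mu\le\Lambda$, then some $\eta\in C_c^\infty(-1,1)$ satisfies $\|\eta\|_{C^2}\le1$ and $\int e\eta\mu\ge c$.*

*Proof.* Otherwise there are sequences with $e_i\mu_i\to0$ in distributions. Write $e_i=\ell_i+h_i-s_+$, where $\ell_i$ is affine and $h_i(0)=h_i'(0)=0$. Along a subsequence, $h_i$ converges in $C^1$ and $\mu_i$ converges weakly-$*$ to some $\mu\ge\Lambda^{-1}$.

If $\ell_i$ has a bounded subsequence, a subsequence of $e_i$ converges uniformly to a function with a kink. If not, a subsequence of $e_i/\|\ell_i\|_\infty$ converges uniformly to a nonzero affine function. In both cases the limit $e$ is nonzero and $e\mu=0$, a contradiction. □

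**Lemma 4.6.** *For each $e\in\mathcal K_M$ there is a nonzero $v\in V$, supported in $Q_\varepsilon$, with*
$$
\iint_{Q_\varepsilon}\varepsilon e(\zeta/\varepsilon)\,v\ge c\,\varepsilon^{7/2}I_\varepsilon^{1/2}\|v\|_V .
$$
*The constant $c$ and the admissible range of $\varepsilon$ are uniform in $e\in\mathcal K_M$.*

*Proof.* We first modify $D$ so that it satisfies the Neumann condition. Take $d\in C^\infty(\bar\Omega)$ with $d=0$ and $\nabla d=n$ on $\Gamma$. Using the matrix exponential, put
$$
\tilde D=\varepsilon+\exp(2d\,\nabla^2d)\nabla\zeta\cdot\nabla\zeta .
$$
Then $\tilde D\asymp D$, $|\nabla\tilde D|+|\tilde D_t|\le C\sqrt D$ and $|\nabla^2\tilde D|\le C$. On $\Sigma$,
$$
\partial_n\tilde D=2\nabla^2d\,\nabla\zeta\cdot\nabla\zeta+2\nabla^2\zeta\,n\cdot\nabla\zeta=2\nabla\zeta\cdot\nabla(\nabla d\cdot\nabla\zeta)=0,
$$
because $\nabla\zeta$ is tangential and $\nabla d\cdot\nabla\zeta$ vanishes on $\Sigma$.

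Let $\omega=(T-t)\tilde D^{-2}$ and $\mu(s)=\int_S\omega(\Psi(\xi,s))J(\xi,s)\,d\sigma$. We claim that $\mu(s)\asymp I_\varepsilon$ for $|s|\le\varepsilon$. The upper bound follows from (4.1).

For the lower bound, fix a small $\gamma>0$. On $S\cap\{t\ge T-\gamma\}$ we have $|\nu_x|\ge c$, so this part contributes at most $C$ to $I_\varepsilon$. The rest of $S$ contributes at least $c$, hence a fixed fraction of $I_\varepsilon$. On that rest, $T-t\ge\gamma/2$ at $\Psi(\xi,s)$, and (4.1) proves the claim.

Choose $\eta$ by Lemma 4.5 for the weight $\mu(\varepsilon\,\cdot)/I_\varepsilon$. Then $v=\omega\,\eta(\zeta/\varepsilon)$ belongs to $V$, and
$$
\iint_{Q_\varepsilon}\varepsilon e(\zeta/\varepsilon)v=\varepsilon^2\int_{-1}^1e(s)\eta(s)\mu(\varepsilon s)\,ds\ge c\,\varepsilon^2I_\varepsilon .
$$
Since $D\ge\varepsilon$, the product rule gives
$$
|Bv|\le C(\varepsilon^{-2}D^{-1}+\varepsilon^{-1}D^{-2}+D^{-3})\le C\varepsilon^{-2}D^{-1}.
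$$
By (4.1), $\|v\|_V\le C\varepsilon^{-3/2}I_\varepsilon^{1/2}$, and the assertion follows. □

### 4.4 A vanishing bound

If a bound is zero, its switching function vanishes at $t=T$ and is not regular. For $\zeta\in Z$ with $\zeta(T)=0$, put
$$
\tau=T-t,\qquad g=\zeta/\tau=-\int_0^1\zeta_t(x,T-\theta\tau)\,d\theta .
$$
Both $g$ and $\nabla g$ are continuous on $\bar Q$. We replace regularity by the condition
$$
|g|+|\nabla g|+t(T-t)|\zeta_t|>0\quad\text{on }\bar Q.\tag{4.3}
$$

**Lemma 4.7.** *Let $\zeta\in Z$ satisfy $\zeta(T)=0$ and (4.3).*

(i) *If $m_0=m_1=0$, then $\|\varepsilon\rho(\zeta/\varepsilon)\|_*\le C\varepsilon^{13/6}$.*

(ii) *If $g(\cdot,T)$ has a zero, then Lemma 4.6 holds with $\varepsilon^{13/6}$ in place of $\varepsilon^{7/2}I_\varepsilon^{1/2}$.*

*Proof.* There is $\gamma\in(0,T)$ such that the following holds for $\tau\le\gamma$.

- We have $|\nabla g|\ge\gamma$ wherever $|g|\le\gamma$.
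- The image of Lebesgue measure on $\Omega$ under $g(\cdot,t)$ has a density at most $C$ on $[-\gamma,\gamma]$. In case (ii), this density is also at least $c$.

The first statement follows from (4.3) by compactness. For the second, take a smooth field on $\bar\Omega$, tangent to $\Gamma$ and close to $\nabla g(\cdot,T)$. Consider a short flow box around the zero set of $g(\cdot,T)$. For small $\gamma$ and $\tau\le\gamma$, we have $|g|>\gamma$ outside the box. Along each orbit in the box, $g(\cdot,t)$ crosses $[-\gamma,\gamma]$ with derivative comparable to one. A change of variables along the orbits gives the density bounds.

In particular, the time sections of $Q_\varepsilon$ have measure at most $C\varepsilon/\tau$ for $\tau\le\gamma$. Boundedness of $\nabla g$ and Hölder continuity in time also give
$$
|\nabla\zeta|\le C\tau,\qquad|\nabla^2\zeta|+|\zeta_t+g|\le C\tau^{1/2}.\tag{4.4}
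$$

(i) The function $\zeta$ is regular on the shorter cylinder $\Omega\times(0,T-\gamma/2)$. By Lemma 4.4, test functions supported there contribute $O(\varepsilon^{5/2})$. After a cutoff in time, we may therefore assume that $v\in V$ is supported in $\{\tau\le\gamma\}$. Hardy's inequality gives
$$
\|v/\tau\|\le2\|v_t\|,\qquad\|\tau^{-1/2}\nabla v\|^2=-(v/\tau,\Delta v)\le C\|v\|_V^2 .
$$
Let $\tau_\varepsilon=\varepsilon^{2/3}$, and define $R_0,R_1$ as in Lemma 4.4. Then
$$
\Big|\iint_{\tau\le\tau_\varepsilon}R_0v\Big|\le C\varepsilon\Big(\int_0^{\tau_\varepsilon}\tau^2\,\frac\varepsilon\tau\,d\tau\Big)^{1/2}\|v/\tau\|\le C\varepsilon^{13/6}\|v\|_V .
$$
On $Q_\varepsilon\cap\{\tau_\varepsilon\le\tau\le\gamma\}$ we have $|g|\le\varepsilon^{1/3}$, and hence $|\nabla\zeta|\ge\gamma\tau$. By (4.4), the tangent field $b=\nabla\zeta/|\nabla\zeta|^2$ satisfies $|b|\le C\tau^{-1}$ and $|\nabla b|\le C\tau^{-3/2}$ there. Consequently,
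$$
\begin{aligned}
\Big|\iint_{\tau\ge\tau_\varepsilon}R_0v\Big|&=\Big|\iint_{\tau\ge\tau_\varepsilon}R_1\operatorname{div}(bv)\Big|\\
&\le C\varepsilon^2\Big(\int_{\tau_\varepsilon}^\gamma\frac\varepsilon{\tau^2}\,d\tau\Big)^{1/2}\big(\|\tau^{-1/2}\nabla v\|+\|v/\tau\|\big)\le C\varepsilon^{13/6}\|v\|_V .
\end{aligned}
$$

(ii) Fix a nonzero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$. On $[-\varepsilon,\varepsilon]$, the image of $\chi(\tau/\tau_\varepsilon)\,dx\,dt$ under $\zeta$ has a density
$$
\mu\asymp\int\chi(\tau/\tau_\varepsilon)\,\frac{d\tau}\tau\asymp1 .
$$
Choose $\eta$ by Lemma 4.5 for $\mu(\varepsilon\,\cdot)$, and put $v=\chi(\tau/\tau_\varepsilon)\eta(\zeta/\varepsilon)\in V$. Its pairing with $\varepsilon e(\zeta/\varepsilon)$ is at least $c\varepsilon^2$.

The support of $v$ has measure at most $C\varepsilon$. On it, (4.4) gives $|\nabla\zeta|\le C\varepsilon^{2/3}$ and $|\zeta_t|+|\nabla^2\zeta|\le C\varepsilon^{1/3}$. Thus $|Bv|\le C\varepsilon^{-2/3}$ and $\|v\|_V\le C\varepsilon^{-1/6}$, which proves the claim. □

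## 5 Sharp convergence rates

### 5.1 Problems with a regular switching set

**Lemma 5.1.** *The operator $A_0^{-1}$ is bounded from $L^q(Q)$ to $Z$. The solution map $f\mapsto p$ of (2.1) is continuous between these spaces.*

*Proof.* We use maximal regularity [4]: the Neumann heat problem with zero initial value and right-hand side in $L^q(Q)$ has a unique solution in $W^{2,1}_q(Q)$, which depends boundedly on the right-hand side.

Let $A_0p=F\in L^q(Q)$. Then $y=Bp$ solves the state equation with right-hand side $F$, so $y\in W^{2,1}_q(Q)$. By time reversal, $w=B^{-1}(y_t+By)-y$ also lies in $W^{2,1}_q(Q)$. It satisfies $Bw=y_t$, $\partial_nw=0$ and $w(T)=-y(T)$.

Integration in time gives $B(-\int_t^Tw)=y$, so $p_t=w$. Elliptic regularity for
$$
-\Delta p=y+p_t-c_0p\in L^q(0,T;W^{2,q}(\Omega))
$$
now yields $p\in Z$ with $\|p\|_Z\le C\|F\|_{L^q}$.

By strong monotonicity, $f\mapsto u$ is continuous in $L^2(Q)$. The controls are uniformly bounded, so it is continuous in $L^q(Q)$. The second claim follows from $p=A_0^{-1}(u+f)$. □

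**Assumption 5.2.** The boundary is smooth, $f\in L^q(Q)$ with $N+2<q<\infty$, and $u_a,u_b\in Z$. The functions $\zeta_a,\zeta_b$, which then lie in $Z$, are regular, and $\mathcal S\ne\emptyset$.

This implies strict complementarity, so Theorem 3.4(iii) applies to every profile. We first treat profiles with $m_0\ne0$. Define
$$
\langle\lambda,v\rangle=\int_{\{\zeta_a=0\}}\frac{v\,d\sigma}{|\nabla_{x,t}\zeta_a|}-\int_{\{\zeta_b=0\}}\frac{v\,d\sigma}{|\nabla_{x,t}\zeta_b|}.
$$

**Theorem 5.3.** *Under Assumption 5.2, we have $0\ne\lambda\in V^*$ and*
$$
p^\varepsilon=p+m_0\varepsilon^2L^{-1}\lambda+o(\varepsilon^2)\quad\text{in }V.
$$
*In particular, the order is exactly two for the smoothing of [12] and for every profile with $0\le\phi'\le1$.*

*Proof.* Let $\zeta$ be a switching function with nonempty zero set $S$, and let $v\in V$ be smooth. By Lemma 4.2,
$$
\varepsilon^{-2}(\varepsilon\rho(\zeta/\varepsilon),v)=\int_{-1}^1\rho(s)\int_Sv(\Psi(\xi,\varepsilon s))J(\xi,\varepsilon s)\,d\sigma\,ds .
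$$
Integration along the orbits gives
$$
\int_S|v(\Psi(\xi,s))-v(\xi)|\,d\sigma\le C|s|^{1/2}\|v\|_{H^1(Q)} .
$$
Averaging over $s$ also shows $\|v\|_{L^1(S)}\le C\|v\|_{H^1(Q)}$. Since $J$ is uniformly continuous, $\varepsilon^{-2}r_\varepsilon\to m_0\lambda$ in $V^*$. Theorem 3.4(iii) gives the expansion.

The two zero sets are compact and disjoint, and at least one meets $Q$. Hence $\lambda\ne0$. For $\phi_0$ we have $m_0=1/18$. If $0\le\phi'\le1$, then $\rho\ge0$ and $\rho\not\equiv0$, so $m_0>0$. □

We now come to the main result. The quantity $\mathcal E$ from (1.1) satisfies $c\varepsilon^{7/2}\le\mathcal E(\varepsilon)\le C\varepsilon^{5/2}$.

**Theorem 5.4.** *Let Assumption 5.2 hold, with arbitrary $c_0\in\mathbb R$ and $\kappa>0$.*

(i) *Let $\phi$ be a profile with $m_0=m_1=0$, for instance $\phi_*$. For small $\varepsilon$, equation (3.1) has a unique solution, and*
$$
\|p^\varepsilon-p\|_{H^{2,1}(Q)}\asymp\varepsilon^{7/2}\Big(\int_{\mathcal S}\frac{d\sigma}{(\varepsilon+|\nu_x|^2)^2}\Big)^{1/2}.
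$$

(ii) *For every $M$ there are $c,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $\Pi$ is an $(M,\varepsilon)$-smoothing, and $\tilde p\in V$ solves $A_0\tilde p=\Pi(\cdot,-\tilde p/\kappa)+f$, then*
$$
\|\tilde p-p\|_{H^{2,1}(Q)}\ge c\,\mathcal E(\varepsilon).
$$

*Proof.* Uniqueness and the upper bound follow from Theorem 3.4(iii), (3.2), and Lemma 4.4 applied to $\zeta_a$ and $\zeta_b$.

For (ii), put $\tilde r=\Pi(\cdot,z)-\mathbb P\{z\}$. Subtracting (2.1) from the equation for $\tilde p$ gives
$$
\tilde r=A_0(\tilde p-p)-\big(\Pi(\cdot,-\tilde p/\kappa)-\Pi(\cdot,z)\big).
$$
Therefore
$$
\|\tilde r\|_*\le(1+MC_V^2/\kappa)\,\|\tilde p-p\|_V.\tag{5.1}
$$
On $\{|\zeta_j|\le\varepsilon\}$, $j\in\{a,b\}$, we have $\tilde r=\pm\varepsilon e_j(\zeta_j/\varepsilon)$, where $e_j(s)=\varepsilon^{-1}\Pi_j(\varepsilon s)-s_+$ belongs to $\mathcal K_M$. Lemma 4.6, applied to the switching function with the larger $I_\varepsilon$, yields $\|\tilde r\|_*\ge c\,\mathcal E(\varepsilon)$. This proves (ii), and with it the lower bound in (i). □

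### 5.2 Generic data

Let $u_a<u_b$ be constants. We call $f\in L^q(Q)$ *generic* if the following holds for each $j\in\{a,b\}$ and $\zeta=\zeta_j$. If $u_j=0$, then $\zeta$ satisfies (4.3). If $u_j\ne0$, then
$$
|\zeta|+|\nabla\zeta|+t(T-t)\,|\zeta_t\det\nabla^2\zeta|>0\quad\text{on }\bar Q.\tag{5.2}
$$
Condition (5.2) implies that $\zeta$ is regular.

**Lemma 5.5.** *The generic data form an open dense subset of $L^q(Q)$.*

*Proof.* Openness follows from Lemma 5.1 and the embeddings of $Z$. It suffices to prove density for each bound separately.

The map $F\mapsto F-\mathbb P\{-A_0^{-1}F/\kappa\}$ is continuous from $L^q(Q)$ onto itself. Its value is the datum $f$ with adjoint state $A_0^{-1}F$. We may therefore perturb $F=A_0p$ instead of $f$. Finite sums of Neumann eigenfunctions with coefficients in $C^\infty[0,T]$ are dense in $L^q(Q)$, so we may assume $p\in C^\infty(\bar Q)$.

We will add to $\zeta$ small linear combinations of
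$$
k_0(t)=e^{c_0t}(T^2-t^2)\qquad\text{and}\qquad k_1(t)\psi(x),\quad k_1(t)=t^2(T-t),\tag{5.3}
$$
where $\psi$ is smooth and $\partial_n\psi=\partial_n\Delta\psi=0$ on $\Gamma$. Each such function $v$ lies in $V$ and satisfies $(Bv)(0)=0$ and $\partial_nBv=0$. Hence $A_0v\in L^q(Q)$, and these perturbations are allowed.

*Step 1.* Apply Sard's theorem to $\zeta/k_0$ on $\bar\Omega\times[0,T)$ and to its restriction to $t=0$. If $u_j=0$, the quotient is smooth up to $t=T$, and we also apply the theorem to its restriction there. In this case $\zeta+\theta k_0$ satisfies (4.3) for almost every $\theta$, and we are done. If $u_j\ne0$, we obtain (5.2) at $t=0$. It holds at $t=T$ because $|\zeta(T)|=|u_j|$.

In the remaining steps we use parametric transversality [8, Chapter 3]: if a smooth finite-dimensional family of sections has a surjective derivative in the parameter, then almost every member is transversal to zero.

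*Step 2.* Choose finitely many $\psi_i$ as in (5.3) such that the triples $(\psi_i,\nabla_\Gamma\psi_i,\partial_n^2\psi_i)$ span $\mathbb R\times T_x\Gamma\times\mathbb R$ at every $x\in\Gamma$. This is possible because the two boundary conditions only prescribe the first and third normal derivatives.

Add $k_1\sum\theta_i\psi_i$ to $\zeta$. The manifold $\Sigma$ has dimension $N$. For almost every $\theta$, the section $(\zeta,\nabla_\Gamma\zeta)$ therefore has only nondegenerate zeros on $\Sigma$, and $(\zeta,\nabla_\Gamma\zeta,\partial_n^2\zeta)$ has none.

At a zero of the first section we thus have $\zeta_t\det\nabla_\Gamma^2\zeta\ne0$ and $\partial_n^2\zeta\ne0$. The mixed normal-tangential entries of $\nabla^2\zeta$ vanish there, by the Neumann condition and $\nabla\zeta=0$. Hence (5.2) holds on all of $\partial Q$. For $N=1$ the tangential terms are absent.

*Step 3.* There is now a compact $K\subset\Omega$ such that (5.2) holds outside $K\times[0,T]$, also after small perturbations. Take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $K$, and add $k_1(t)\chi(x)(\theta_0+\theta\cdot x)$. For almost every $(\theta_0,\theta)$, the zeros of $(\zeta,\nabla\zeta)$ in $K\times(0,T)$ are nondegenerate. The Jacobian determinant at such a zero is $\pm\zeta_t\det\nabla^2\zeta$. This gives (5.2). □

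**Theorem 5.6.** *Let $\Gamma$ be smooth, $N+2<q<\infty$, $c_0\in\mathbb R$ and $\kappa>0$. Let the bounds be constant and $\phi=\phi_*$. For every $f$ in the open dense set of generic data in $L^q(Q)$, the following holds for small $\varepsilon$.*

(i) *Let $u_au_b\ne0$. If $\mathcal S=\emptyset$, then $p^\varepsilon=p$. Otherwise,*
$$
\|p^\varepsilon-p\|_{H^{2,1}(Q)}\asymp\begin{cases}\varepsilon^{5/2+N/4},&N\le3,\\ \varepsilon^{7/2}|\log\varepsilon|^{1/2},&N=4,\\ \varepsilon^{7/2},&N\ge5.\end{cases}
$$

(ii) *Let $u_au_b=0$. Then $\|p^\varepsilon-p\|_{H^{2,1}(Q)}\le C\varepsilon^{13/6}$. If $y(\cdot,T)$ has a zero in $\bar\Omega$, the error is also at least $c\varepsilon^{13/6}$.*

*For each fixed $M$, the lower bounds hold uniformly for all $(M,\varepsilon)$-smoothings.*

*Proof.* (i) If $\mathcal S=\emptyset$, then $r_\varepsilon=0$ for small $\varepsilon$. Otherwise Theorem 5.4 applies. It remains to evaluate $I_\varepsilon$ for a switching function $\zeta$ with nonempty zero set $S$.

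We first show that $\nabla\zeta$ vanishes somewhere on $S$. Since $\zeta(T)$ is a nonzero constant, the last time $t^*$ occurring in $S$ is less than $T$. On $\bar\Omega\times(t^*,T]$ the function $\zeta$ has one sign. A zero of $\zeta(\cdot,t^*)$ is therefore an extremum, and $\nabla\zeta=0$ there. At a boundary point, this uses the Neumann condition.

By (5.2), every zero $(x_0,t_0)$ of the $C^1$ map $(\zeta,\nabla\zeta)$ has $0<t_0<T$, $\zeta_t\ne0$, and an invertible Jacobian. Hence there are finitely many such zeros. Near each of them, $S$ is a $C^1$ graph over a neighborhood of $x_0$ in $\bar\Omega$, and $|\nu_x|\asymp|x-x_0|$ on this graph. Elsewhere on $S$ we have $|\nu_x|\ge c$. Thus
$$
I_\varepsilon\asymp1+\int_0^1\frac{r^{N-1}\,dr}{(\varepsilon+r^2)^2}.
$$
This is of order $\varepsilon^{N/2-2}$, $|\log\varepsilon|$ and $1$ in the three cases.

(ii) Apply Lemma 4.7(i) to the vanishing bound and Lemma 4.4 to the other one. Theorem 3.4(ii) then gives the upper bound. For the vanishing bound, $g(\cdot,T)=\pm y(\cdot,T)/\kappa$, because $y(T)=-p_t(T)$. Lemma 4.7(ii) and (5.1) give the lower bound. □

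The results carry over to states and controls. The additional projection below is the post-processing step of Meyer and Rösch [11].

**Corollary 5.7.** *Let $\phi=\phi_*$. The controls $u^\varepsilon=\mathbb P^\varepsilon\{-p^\varepsilon/\kappa\}$ and $\hat u^\varepsilon=\mathbb P\{-p^\varepsilon/\kappa\}$ are admissible. If $y^\varepsilon$ is the state of $u^\varepsilon$, then*
$$
\|y^\varepsilon-y\|=\|p^\varepsilon-p\|_V,\qquad\|\hat u^\varepsilon-u\|\le\frac{C_V}\kappa\|p^\varepsilon-p\|_V .
$$
*Under Assumption 5.2, both errors are $O(\mathcal E(\varepsilon))$, while $\|u^\varepsilon-u\|\asymp\varepsilon^{3/2}$.*

*Proof.* Admissibility follows from Lemma 3.2. We have $y^\varepsilon=Bp^\varepsilon$, and $\mathbb P$ is nonexpansive. Under Assumption 5.2, Theorem 5.4 gives $\|u^\varepsilon-u-r_\varepsilon\|\le C\|p^\varepsilon-p\|\le C\varepsilon^{5/2}$, and Lemma 4.2 gives $\|r_\varepsilon\|\asymp\varepsilon^{3/2}$. □

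## 6 Examples

### 6.1 Non-uniqueness for the original smoothing

We show that the restriction on $c_0$ in [12] cannot simply be deleted for the profile $\phi_0$. Fix $c_0$ and take $f=0$, $u_a=0$ and $u_b=1$. Then $p=0$. Since $\phi_0(0)=0$, the zero function also solves (3.1).

The function $\Phi(s)=\int_0^s\phi_0$ is bounded below and equals $-1/36$ for $s\le-1$. Hence
$$
\int_0^T\Big(\frac\kappa2(-w'+c_0w)^2+\Phi(w)\Big)dt
$$
has a minimizer $w$ in $\{w\in H^1(0,T):w(T)=0\}$. A fixed trial function that equals $-1$ outside a short interval near $T$ shows that the minimum is negative for small $\kappa$. Then $w\ne0$.

Test the Euler equation with the spatial mean of $v\in V$. Since $\int_\Omega\Delta v=0$, this gives $\kappa(Bw,Bv)+(\phi_0(w),v)=0$. For small $\varepsilon$ we have $\mathbb P^\varepsilon\{\varepsilon w\}=\varepsilon\phi_0(w)$. Thus $p^\varepsilon=-\kappa\varepsilon w$ is a second solution of (3.1) for every small $\varepsilon$. It also attains the first order in Theorem 3.4(i).

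### 6.2 Occurrence of the rates

Let the bounds be constant. By (5.3), for every Neumann eigenfunction $\psi$ and every $\alpha\in\mathbb R$, the function $p=\alpha\,t^2(T-t)\psi(x)$ is the adjoint state of some $f\in L^\infty(Q)$.

If $\psi$ is nonconstant and $\alpha$ is large, then $\zeta_a$, $\zeta_b$ and $y(\cdot,T)$ all change sign. This persists under small perturbations of $f$. Each two-sided estimate in Theorem 5.6 therefore applies on a nonempty open set of data.

If $\psi=1$, $u_a<0<u_b$ and $\alpha$ is large, then $\mathcal S$ consists of two time slices and Assumption 5.2 holds. Here $\mathcal E(\varepsilon)\asymp\varepsilon^{5/2}$, the lowest order that Theorem 5.4 allows.
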